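# Graph Clustering With Arbitrary Missing Data: A Convex Algorithm and a Cubic Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of clusters in a partially observed graph when the observed pairs form an arbitrary pattern rather than a random one. For the Stochastic Block Model we show that high vertex connectivity $\kappa$ of the pattern is enough, with no assumption of expansion, regularity or geometry, and we determine how much is needed. Take $n$ vertices, $K$ equally likely clusters and fixed edge probabilities, and ignore logarithmic factors. A single semidefinite program, with weights computed from the pattern, recovers the clusters on *every* pattern with $\kappa\gtrsim\min\{K^3,K\sqrt n\}$. The guarantee extends to unequal clusters, outliers, sparse graphs and nonuniform edge probabilities. With unlimited computation the threshold is $K^2$. We prove that low-degree polynomials cannot close this gap: they fail on explicit patterns whose connectivity is $\min\{K^3,K\sqrt n\}$.

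## 1 Introduction

In graph clustering with missing data, some pairs of items have been compared, the answers are noisy, and the other pairs are unknown. Vinayak, Oymak and Hassibi [1] analyzed two convex programs for this problem when each pair is observed independently with probability $r$. The programs recover clusters of size of order $\sqrt{n/r}$. For $K$ equal clusters, this means about $K^2$ observations per vertex.

Data are seldom missing so evenly. Comparisons are collected in batches, some items are compared far more often than others, and two batches may be joined by only a few comparisons. The graph of observed pairs, which we call the *pattern*, then has unequal degrees and a tiny spectral gap. We ask what must be true of the pattern for efficient exact recovery to remain possible.

Some connectivity is needed. If a few vertices separate the pattern, the clusters that avoid them cannot be matched across the separator. We show that sufficiently high connectivity is the only requirement.

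### 1.1 Clustering by a Weighted Convex Program

The Simple Convex Program of [1] minimizes $\|\mathbf L\|_\star+\lambda\|\mathbf S\|_1$, and one value of $\lambda$ cannot serve an uneven pattern. Keeping a vertex $v$ in its cluster requires $\lambda\gtrsim1/\deg(v)$. The failure argument of [1] requires $\lambda\lesssim n^{-1/2}$ once order $n^2$ edges are observed between clusters. These conflict when $\deg(v)=o(\sqrt n)$.

We therefore let the pattern $G=([n],E)$ set the weights. Let $\mathbf A$ be the adjacency matrix, observed on $E$, and let $\tau$ be midway between the edge probabilities inside and outside clusters.

**Weighted Convex Program:**

$$\underset{\mathbf L\succeq0}{\text{maximize}}\quad\sum_{uv\in E}w_{uv}(\mathbf A_{uv}-\tau)\mathbf L_{uv}-\langle\mathbf\Pi,\mathbf L\rangle\tag{1.1}$$

subject to

$$0\le\mathbf L_{uv}\le\mathbf L_{uu}\le1\quad\text{for all }u,v,\tag{1.2}$$

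$$\mathbf L_{uv}+\mathbf L_{vw}-\mathbf L_{uw}\le1\quad\text{for all }u,v,w.\tag{1.3}$$

The weights $w_{uv}$ and the entries of $\mathbf\Pi$ are nonnegative and do not depend on $\mathbf A$. They are constructed in Section 3. The penalty $\langle\mathbf\Pi,\mathbf L\rangle$ consists of a weighted nuclear norm and a small charge on pairs, including unobserved ones.

### 1.2 Our Contributions

- We prove that Program 1.1 is exact on every sufficiently connected pattern (Section 2.2).
- We find the connectivity needed with unlimited computation, up to a constant factor (Section 2.3).
- We prove a low-degree lower bound that matches the guarantee for Program 1.1 up to logarithmic factors (Section 2.4).

The table gives the thresholds for fixed edge probabilities and $K\ll\sqrt n$ equal clusters, omitting logarithms.

| Pattern | Unlimited computation | Convex programming |
|---|---|---|
| Random, of degree $\kappa$ [1–3] | $K$ | $K^2$ |
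| Worst case, of connectivity $\kappa$ (this paper) | $K^2$ | $\min\{K^3,K\sqrt n\}$ |

### 1.3 Related Work

The guarantees in [1–3] concern random or complete patterns. For two clusters on a general pattern, [4] gives statistical guarantees through the Cheeger constant and semidefinite guarantees through the spectral gap. The role of the minimum cut in statistical recovery from pairwise *differences* is identified in [5]. For $K\ge3$, same-cluster comparisons are not differences, since two negative answers cannot be composed.

The closest algorithmic work on many clusters is [6]. It approximates the correlation clustering objective on arbitrary patterns, and it recovers most labels under further regularity and expansion assumptions. Exact recovery is known for patterns with geometric structure [7, 8]. We know of no earlier polynomial-time exact recovery guarantee for many clusters that assumes only connectivity of the pattern.

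Several ingredients come from elsewhere. Expander decomposition [13] is combined with exact semidefinite relaxations for binary constraints in [9]. Reweighting a pattern that contains a random one appears in [10]. Triangle constraints are used for noisy clustering in [11], and the monotone adversary argument is as in [12].

The exponent $2$ in Theorem 2 comes from the vertex sampling theorem of [14]. A noiseless analogue is the rigidity of $d(d+1)$-connected graphs in $\mathbb R^d$ [15]. Theorem 3 uses the cumulant method of [16], in the dual form of [17]. Cumulants under random permutations are bounded in [18, 19], and [19] applies such bounds to Gaussian feature matching. We give a short direct proof of the bound we need.

## 2 Arbitrarily Observed Unweighted Graph

### 2.1 Model

**Definition 2.1** (Stochastic Block Model). *The vertices receive independent labels in $\{0,1,\dots,K\}$. Label $k$ has probability $\pi_k$, with $\pi_k\ge\rho>0$ for $k\ge1$. The vertices with label $k$ form $\mathcal C_k$. The sets $\mathcal C_1,\dots,\mathcal C_K$ are the clusters, and $\mathcal C_0$ is the set of outliers. Put $\mathbf L^0_{uv}=1$ if $u$ and $v$ lie in a common cluster, allowing $u=v$, and $\mathbf L^0_{uv}=0$ otherwise. Given the labels, the entries $\mathbf A_{uv}$, $u<v$, are independent Bernoulli variables with mean $p$ if $\mathbf L^0_{uv}=1$ and mean $q<p$ otherwise.*

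**Definition 2.2** (Arbitrary Observation Model). *A simple graph $G=([n],E)$ is fixed before the labels are drawn, and $\mathbf A_{uv}$ is observed exactly when $uv\in E$. An adversary who sees everything may first replace any entries $\mathbf A_{uv}$ by $\mathbf L^0_{uv}$.*

The adversary accounts for edge probabilities that vary by cluster or by pair, provided they are at least $p$ inside clusters and at most $q$ elsewhere. Our lower bounds hold already in the *symmetric model*, which has $\pi_k=1/K$ for $k\geq 1$, $K\ge2$, $0<q<p<1$ and no adversary.

A graph is *$\kappa$-connected* if it has more than $\kappa$ vertices and stays connected when fewer than $\kappa$ vertices are deleted.

### 2.2 Results: Weighted Convex Program

The results use the following quantities.

- $\delta:=p-q$ and $\tau:=(p+q)/2$.
- $I:=\delta^2/p$ and $J:=\delta^2/(q(1-p))$ measure the information in one observation. They have the same order when $p/q$ and $1/(1-p)$ are bounded.

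**Theorem 1** (Weighted Program). *There is an absolute constant $C$ with the following property. Let $G$ be any $\kappa$-connected pattern with*

$$\kappa\ge C\min\left\{\frac{\log^8n}{\rho^3I},\ \frac{\sqrt n\,\log^{5/2}n}{\rho\sqrt I}\right\}.\tag{2.1}$$

*From $G,p,q,\rho$ one can compute $w$ and $\mathbf\Pi$ in deterministic polynomial time so that, with probability at least $1-n^{-10}$, the matrix $\mathbf L^0$ is the unique solution of Program 1.1 and can be found in polynomial time.*

**Discussion:**

1. For fixed $p,q,\rho$, connectivity of order $\log^8n$ suffices. The pattern may have nearly linear diameter and degrees ranging from $\kappa$ to $n-1$.
2. **Cluster size.** Fix $p,q$, and write $r=\kappa/n$ and $n_{\min}=\rho n$. Up to logarithms, (2.1) reads $n_{\min}\gtrsim\min\{\sqrt n/r,\ (n^2/r)^{1/3}\}$. For constant $r$, the order $\sqrt n$ found in [1] thus survives on every $rn$-connected pattern.
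3. The program needs neither $K$ nor the cluster sizes. We have not optimized the constants or the powers of $\log n$.

### 2.3 Results: Unlimited Computation

**Theorem 2** (Statistical Threshold).

1. *There is an absolute constant $C$ such that, on every $\kappa$-connected pattern with $\kappa\ge C\log n/(\rho^2I)$, some estimator recovers $\mathbf L^0$ with probability $1-o(1)$.*
2. *Fix $\theta>0$. In the symmetric model, suppose that $\max\{\kappa,K\}\le n^{1-2\theta}$ and $\kappa\le\theta K^2\log n/(5J)$. Then there is a $\kappa$-connected pattern on which every estimator fails with probability $1-o(1)$.*

### 2.4 Results: Low-Degree Algorithms

**Theorem 3** (Cubic Barrier). *In the symmetric model, let $D\geq1$ be an integer and suppose that $K\ge16(D+1)^3$, $n\ge K^2/J$ and*

$$h:=\left\lfloor\frac{K^2}{2J(2D+2)^{32}}\right\rfloor\ge1.$$

*There is a pattern of connectivity at least $\frac16\min\{Kh,\sqrt{nh}\}$ on which the following holds for at least one eighth of all pairs $uv$. Every polynomial $f$ of degree at most $D$ in the observations satisfies*

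$$\mathbb E\,(f-\mathbf L^0_{uv})^2\ge\frac1K-\frac2{K^2}.$$

**Discussion:**

1. The constant estimator $1/K$ has error $1/K-1/K^2$. Polynomials of degree $D$ therefore gain essentially nothing from the data.
2. **Phase diagram.** Fix $p,q$, and let $K=n^\beta$ with $0<\beta<1/2$ and $\kappa=n^a$. If $a<2\beta$, recovery is impossible on some pattern. If $a>\min\{3\beta,\beta+1/2\}$, Program 1.1 succeeds on all patterns. Strictly between these values, recovery is possible on all patterns, but some pattern defeats polynomials of degree $n^{\Omega(1)}$.
3. Low-degree bounds are a standard form of evidence for computational hardness [16]. Theorem 3 is not an unconditional lower bound on running time.

## 3 Proof of Results for Weighted Convex Program

Let $C_1$ be a large absolute constant, and set

$$\gamma=\frac1{128\lceil\log_2n\rceil^2},\quad\Delta=\left\lceil\frac{C_1\log n}{\gamma^2\rho^2I}\right\rceil,\quad R=\left\lceil\frac{C_1\log n}{\gamma\rho}\right\rceil,\quad\epsilon=\frac{\delta\gamma}{12000},\quad\lambda=\epsilon\rho.$$

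For large $C$, condition (2.1) implies one of

$$\text{(A)}\quad\kappa\ge64R\Delta,\qquad\qquad\text{(B)}\quad\kappa^2\ge256\,n\Delta.$$

In both cases $\max\{K,2R\}\le\Delta\le n$. Note also that $I\le\delta\le p$. We apply $O(n^4)$ tail bounds below, and take $C_1$ large enough that each fails with probability at most $n^{-20}$. "With high probability" means outside these failure events.

**Frames.** A *frame* is a bipartite subgraph $H$ of $G$ whose vertices are partitioned into *cells*. Each cell lies on one side and is designated a *point* or a *block*. A point consists of one vertex. Write $d_u$ for degrees in $H$, and $d_i=\sum_{u\in i}d_u$ for a cell $i$. We require $d_i>0$.

The frame has *gap at least $g$* if every function $f$ that is constant on cells satisfies

$$\sum_{uv\in H}(f_u-f_v)^2\ge g\min_c\sum_id_i(f_i-c)^2.$$

Let $e(i,v)$ count the edges of $H$ that contain the vertex $v$ and meet the cell $i$. A side is *$\alpha$-light* if $e(i,v)\le\alpha d_i$ for every $v$ on that side and every cell $i$, except when $i$ is the point $v$.

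A frame is *good* if its gap is at least $\gamma$, its points have degree at least $\Delta$, its blocks have degree at least $R\Delta$, and both sides are $(64/R)$-light.

**Schedules.** We maintain a partition of $[n]$ into *pieces*, starting from singletons. A piece with at least two vertices is *nontrivial*. It should be thought of as a region whose internal clustering has already been enforced. There are three kinds of step, each with an edge set $H$ and an objective $\Phi$. Write $\Psi_H(\mathbf L)=\sum_{uv\in H}(\mathbf A_{uv}-\tau)\mathbf L_{uv}$.

- *Star step.* Here $H$ consists of $\Delta$ edges from a singleton $v$ to a nontrivial piece. The two pieces merge, and $\Phi=\Psi_H-\mathbf L_{vv}$.
- *Matching step.* Here $H$ is a matching of size $\Delta$ between two nontrivial pieces. They merge, and $\Phi=\Psi_H$.
- *Frame step.* Here $H$ is a good frame with $m$ edges, and each block lies in a nontrivial piece. The pieces containing blocks and the singleton pieces that are points of $H$ all merge, and

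$$\Phi=\Psi_H-\frac\epsilon{2m}\sum_{u,v}d_ud_v\mathbf L_{uv}-\lambda\sum_ud_u\mathbf L_{uu}.$$

Between steps, pieces may be broken into singletons. A *schedule* is a sequence of $T$ steps ending with the single piece $[n]$. The objective of Program 1.1 is

$$\sum_{s=1}^Tn^{-7s}\Phi_s(\mathbf L).\tag{3.1}$$

Let $P_s$ be the piece created at step $s$, and put

$$e_0=0,\qquad e_s=\max_{j\le s}\ \max_{u,v\in P_j}|\mathbf L_{uv}-\mathbf L^0_{uv}|.$$

Theorem 1 rests on two lemmas.

**Lemma 3.1.** *Under (A) or (B), a schedule with $T\le2n$ can be computed in polynomial time from $G$ and the parameters.*

**Lemma 3.2.** *Fix such a schedule. With high probability, every feasible $\mathbf L$ and every $s$ satisfy*

$$\Phi_s(\mathbf L^0)-\Phi_s(\mathbf L)\ge n^{-3}e_s-n^3e_{s-1}.$$

### 3.1 Proof of Lemma 3.1

We use a version of expander decomposition [13].

**Lemma 3.3.** *Let a loopless multigraph have $m\le n^2/2$ edges, and give its nodes demands $a_i>0$ with $\sum_ia_i\le m/4$. In polynomial time one can find a nonempty bipartite subgraph with gap at least $\gamma$ in which every node has degree at least its demand.*

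*Proof.* Pass to a bipartite subgraph with $m'\ge m/2$ edges, and repeat two operations while either applies.

First, delete a node whose degree is below its demand. This removes fewer than $m'/2$ edges in total.

Second, if a component has gap below $\gamma$, Cheeger's inequality provides a cut with at most $\sqrt{2\gamma}$ times as many edges as the volume (degree sum) of its smaller side. Delete the cut, and charge $\sqrt{2\gamma}$ to each edge-end on that side. The volume of an edge-end's component at least halves with each charge, so it is charged at most $2\log_2n$ times. These cuts remove at most $4m'\sqrt{2\gamma}\log_2n\le m'/2$ edges.

Some edge survives, and its component is the required subgraph. ∎

By König's theorem, every set $P$ is joined to its complement by a matching of size

$$\min\{\kappa,\ |P|,\ n-|P|\},\tag{3.2}$$

since a smaller vertex cover of the crossing edges would separate $G$. Also, every vertex has degree at least $\kappa$.

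#### 3.1.1 Case (B)

We keep all nontrivial pieces of size at least $\kappa/16$, so there are at most $16n/\kappa$ of them. Let $U$ be the set of singletons.

Suppose $U\ne\emptyset$ and $G[U]$ has minimum degree at least $\kappa/2$. Apply Lemma 3.3 to $G[U]$ with demands $\kappa/16\ge\Delta$. The result is a good frame of points, since $e(i,v)\le1$ whenever $i\neq\{v\}$. It has at least $\kappa/16$ vertices, and we take a frame step.

If instead some singleton has more than $\kappa/2$ neighbors outside $U$, then at least $\kappa^2/(32n)\ge\Delta$ of them lie in one piece. We take a star step.

If $U=\emptyset$ and several pieces remain, (3.2) gives a matching of size at least $\kappa/16$ leaving any piece. At least $\kappa^2/(256n)\ge\Delta$ of its edges enter one other piece. We take a matching step.

Every step reduces the number of pieces.

#### 3.1.2 Case (A)

We keep all nontrivial pieces of size at least $\Delta$. If some piece $P$ has $n-|P|<\kappa/2$, then every outside vertex has more than $\kappa/2$ neighbors in $P$. We break up the other pieces and finish with star steps. Otherwise we construct a frame step as follows.

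Each piece selects edges leaving it, directed outward, with **distinct heads**. A singleton selects $32\Delta$ arcs. A nontrivial piece $P$ selects $32R\Delta$ arcs and uses each tail at most $32R$ times. If $|P|\ge\kappa/2$, this is possible by (3.2). If $|P|<\kappa/2$, every vertex of $P$ has more than $\kappa/2\ge32R\Delta$ outside neighbors, so $\Delta$ of its vertices can greedily select $32R$ arcs each.

Let $m$ be the total number of arcs. Call a vertex of a nontrivial piece *heavy* if it is the head of more than $32\Delta$ arcs. There are at most $m/(32\Delta)$ heavy vertices. Discard all arcs with a heavy tail. This loses at most $mR/\Delta\le m/2$ arcs, so the remaining arcs cover at least $m/4$ distinct edges.

Make each singleton and each heavy vertex a point, with demand $\Delta$. Make the non-heavy part of each nontrivial piece a block, with demand $R\Delta$. No remaining edge lies within a cell, and the total demand is at most $m/32+m/32$. Lemma 3.3, applied to the multigraph on cells, gives a frame $H$ with the required gap and degrees.

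We check lightness. Let $i$ be a block. If $v\in i$, then $e(i,v)\le32\Delta+32R$. If $v\notin i$, then $v$ is the head of at most one arc from $i$ and the tail of at most $32\Delta$ arcs. In both cases $e(i,v)\le64\Delta\le64d_i/R$. For a point $i\ne\{v\}$ we have $e(i,v)\le1\le64d_i/R$. So $H$ is good.

Finally we check progress. If $H$ has a heavy point, its edges, at least $\Delta$ in number, were selected by distinct pieces and have non-heavy tails. All of these pieces merge. If $H$ has no heavy point, then the pieces of all its cells merge, and there are at least two. Either one is nontrivial, or all are singletons and there are at least $\Delta$ of them.

In every case the number of pieces drops and the new piece has size at least $\Delta$. There are fewer than $n$ frame steps and fewer than $n$ final star steps. ∎

### 3.2 Showing that each cluster inherits the gap

We use two inequalities from [20], for independent symmetric matrices of dimension at most $n$ and norm at most $B$.

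- *Matrix Chernoff.* If they are positive semidefinite and their sum has mean $\succeq\mu\,\mathrm{Id}$, then the sum is $\succeq\frac\mu2\mathrm{Id}$ except with probability $ne^{-\mu/(8B)}$.
- *Matrix Bernstein.* If they are centered and the sum of their expected squares has norm at most $s^2$, then their sum has norm at most $t$ except with probability $2n\exp(-t^2/(2s^2+2Bt/3))$.

**Lemma 3.4.** *Let a frame have gap at least $g$, where $g\le1$, and an $\alpha$-light right side. Keep each right vertex independently with probability $\pi$ and delete the others. Except with probability $3ne^{-\pi g/(16\alpha)}$, the following hold.*

1. *The degree of every cell other than a right point is multiplied by a factor in $[\pi/2,3\pi/2]$.*
2. *The remaining frame has gap at least $g/11$.*

*Proof.* Let $\mathcal B$ be the set of cells that are not right points, and let $\chi_v$ indicate that $v$ is kept. For $i\in\mathcal B$, the new degree is $d'_i=\sum_{v\text{ right}}\chi_ve(i,v)$. Its mean is $\pi d_i$ and its terms are at most $\alpha d_i$. Chernoff's inequality gives the first claim, with failure probability $2e^{-\pi/(12\alpha)}$ per cell.

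For $f\in\mathbb R^{\mathcal B}$, let $\operatorname{Var}(f)=\min_c\sum_{i\in\mathcal B}d_i(f_i-c)^2$, and let $c$ be the minimizer. For a right vertex $v$ put

$$\mathcal E_v(f)=\sum_{u\sim v}(f_u-f_v)^2,$$

where $f_v$ is chosen to minimize the sum if $v$ is a point. These are positive semidefinite quadratic forms that vanish on constants, and $\sum_v\mathcal E_v\ge g\operatorname{Var}$.

Lightness gives $\mathcal E_v\le2\alpha\operatorname{Var}$. For a point $v$, substitute $c$ for $f_v$. For $v$ in a block, use $(f_u-f_v)^2\le2(f_u-c)^2+2(f_v-c)^2$. Matrix Chernoff on $\mathbb R^{\mathcal B}$ modulo constants, with squared norm $\operatorname{Var}$, now yields

$$\sum_v\chi_v\mathcal E_v\ge\frac{\pi g}2\operatorname{Var}$$

except with probability $ne^{-\pi g/(16\alpha)}$.

Let $f$ be any function on the remaining cells, and let $\mathcal E'$ be its sum of squared differences over the remaining edges. Then $\mathcal E'\ge\sum_v\chi_v\mathcal E_v(f|_{\mathcal B})$, and so

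$$\sum_{i\in\mathcal B}d'_i(f_i-c)^2\le3\mathcal E'/g.$$

Each remaining right point satisfies $d_v(f_v-c)^2\le2\sum_{u\sim v}[(f_v-f_u)^2+(f_u-c)^2]$. These terms add up to at most $2\mathcal E'+6\mathcal E'/g$. The sum over all remaining cells is therefore at most $11\mathcal E'/g$. ∎

Now fix a good frame $H$ with $m$ edges. Its *classes* are its points, together with the sets $i\cap\mathcal C_k$ for blocks $i$ and $k\ge1$. For a class $a$, let $d_a=\sum_{u\in a}d_u$. Let $\mathrm{vol}_k=\sum_{u\in\mathcal C_k}d_u$.

**Lemma 3.5.** *With high probability, the following hold for every $k\ge1$.*

1. *Every block meets $\mathcal C_k$, every class has $d_a\ge\Delta$, and $\pi_k/2\le\mathrm{vol}_k/(2m)\le3\pi_k/2$.*
2. *Every class $a\subseteq\mathcal C_k$ meets at least $\pi_kd_a/6$ edges of $H[\mathcal C_k]$.*
3. *Every $f$ that is constant on classes satisfies*
$$\sum_{uv\in H[\mathcal C_k]}(f_u-f_v)^2\ge\frac{\gamma\pi_k}{726}\min_c\sum_{a\subseteq\mathcal C_k}d_a(f_a-c)^2.$$

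*Proof.* Put $\alpha=64/R$. A vertex $v$ of a block $i$ has $d_v\le\alpha d_i$. Summing $e(i,v)\le\alpha d_i$ over the opposite side shows that every vertex has $d_v\le\alpha m$. Chernoff's inequality gives the bound on $\mathrm{vol}_k$, and gives $\pi_kd_i/2\le d_{i\cap\mathcal C_k}\le3\pi_kd_i/2$ for each block. Since $\rho R\ge2$, the first claim follows.

We obtain $H[\mathcal C_k]$ by sampling the right side and then, independently, the left side. Lemma 3.4 applies to the first sampling with $g=\gamma$.

For a left vertex $v$, the new value of $e(i,v)$ is binomial because $G$ is simple. With high probability it is at most $2\pi_ke(i,v)+O(\log n)$. Each remaining cell has degree at least $\pi_kd_i/2$. Hence the left side is now $\alpha'$-light, with

$$\alpha'=4\alpha+O\!\left(\frac{\log n}{\rho\Delta}\right)=O\!\left(\frac{\gamma\rho}{C_1\log n}\right).$$

So Lemma 3.4 applies again, with the sides exchanged and $g=\gamma/11$. Thus $H[\mathcal C_k]$ has gap at least $\gamma/121$.

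In $H[\mathcal C_k]$, a remaining point has degree at least $\pi_kd_i/2$ and a block has degree at least $\pi_k^2d_i/4$. This gives the second claim. The third follows from the second and the gap. ∎

### 3.3 Proof of Lemma 3.2

Replacing $\mathbf A_{uv}$ by $\mathbf L^0_{uv}$ cannot decrease $\Phi_s(\mathbf L^0)-\Phi_s(\mathbf L)$ for any feasible $\mathbf L$. We may therefore assume there is no adversary. Let $\xi_{uv}$ be $\mathbf A_{uv}$ minus its mean given the labels. Then

$$\Psi_H(\mathbf L^0)-\Psi_H(\mathbf L)=\frac\delta2\sum_{uv\in H}|\mathbf L^0_{uv}-\mathbf L_{uv}|+\sum_{uv\in H}\xi_{uv}(\mathbf L^0_{uv}-\mathbf L_{uv}).\tag{3.3}$$

#### 3.3.1 Reducing the perturbation

Fix a step $s$, and write $\mathbf L$ as a Gram matrix. In each nontrivial piece $P$ present before the step, give all vertices of $P\cap\mathcal C_k$, $k\ge1$, the vector of one representative, and give all outliers the zero vector. Call the resulting vectors $x_u$ and their Gram matrix $\tilde{\mathbf L}$. The entries of $\tilde{\mathbf L}$ lie in $[0,1]$.

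Constraint (1.3) gives $|\mathbf L_{uw}-\mathbf L_{vw}|\le1-\mathbf L_{uv}$. Constraint (1.2) bounds each row by its diagonal entry. Together they give $\|\tilde{\mathbf L}-\mathbf L\|_\infty\le2e_{s-1}$.

Let $\tilde e$ be the largest value of $|\tilde{\mathbf L}_{uv}-\mathbf L^0_{uv}|$ over those $u,v\in P_s$ that do not already share a nontrivial piece. Then $e_s\le\tilde e+2e_{s-1}$. The coefficients of $\Phi_s$ have absolute sum at most $n^2$, so $|\Phi_s(\mathbf L)-\Phi_s(\tilde{\mathbf L})|\le2n^2e_{s-1}$. It is therefore enough to prove

$$\Phi_s(\mathbf L^0)-\Phi_s(\tilde{\mathbf L})\ge n^{-3}\tilde e.\tag{3.4}$$

The events used below do not depend on $\mathbf L$.

#### 3.3.2 Star and matching steps

Here the classes are the singleton, if there is one, and the intersections of the participating nontrivial pieces with the clusters. By Chernoff's inequality, with high probability any two classes $a,b$ on opposite sides are joined by $m_{ab}\ge\rho^2\Delta/2$ edges of $H$. Since $Im_{ab}\ge\frac12C_1\log n$, Bernstein's inequality bounds the sum of $\xi$ over these edges by $\delta m_{ab}/4$ in absolute value. Also $\delta m_{ab}/4\ge2$. By (3.3),

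$$\Psi_H(\mathbf L^0)-\Psi_H(\tilde{\mathbf L})\ge2\sum_{a,b}|\mathbf L^0_{ab}-\tilde{\mathbf L}_{ab}|,$$

where $a$ ranges over one side and $b$ over the other. This proves (3.4) for a matching step.

Consider a star with center $v$. If $v$ is an outlier, the term $-\mathbf L_{vv}$ adds its diagonal error to the difference. If $v\in\mathcal C_k$ with $k\ge1$, that term subtracts $1-\mathbf L_{vv}$. By (1.2), this is at most the error between $v$ and the opposite class in $\mathcal C_k$. In both cases the difference is at least $\tilde e$.

#### 3.3.3 Frame steps

Condition on labels satisfying Lemma 3.5. For classes $a,b$, let $\Xi_{ab}$ be the sum of $\xi$ over the edges of $H$ between them. For $l\geq1$, let $r_{al}=\sum_{b\subseteq\mathcal C_l}\Xi_{ab}$.

The matrix $(\Xi_{ab}/\sqrt{d_ad_b})$ is a sum of independent edge terms of norm at most $1/\Delta$. The sum of their expected squares is diagonal, with entries at most $p/\Delta$. Moreover,

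$$\sqrt{p\log n/\Delta}+\log n/\Delta\le2\gamma\rho\delta/\sqrt{C_1}.$$

The matrix and scalar Bernstein inequalities therefore give, with high probability,

$$\big\|(\Xi_{ab}/\sqrt{d_ad_b})\big\|\le\eta\quad\text{and}\quad|r_{al}|\le\eta d_a\ \text{ for all }a,l,\qquad\eta:=\lambda/6.\tag{3.5}$$

The vectors $x_u$ are constant on classes. Outliers inside blocks have the zero vector and contribute nothing. Put $\mu_0=0$, and for $k\ge1$ put $\mu_k=\sum_{a\subseteq\mathcal C_k}d_ax_a/\mathrm{vol}_k$. For $a\subseteq\mathcal C_k$, put $y_a=x_a-\mu_k$ and $t_a=1-\|x_a\|^2$. Define

$$Y_k=\sum_{a\subseteq\mathcal C_k}d_a\|y_a\|^2,\qquad S_k=\sum_{a\subseteq\mathcal C_k}d_at_a,\qquad M=\sum_{l\ge1}\sum_{a\not\subseteq\mathcal C_l}d_a\langle x_a,\mu_l\rangle,$$

$$Q=Y_0+\sum_{k\ge1}(Y_k+S_k)+M.$$

All summands are nonnegative, and $\mathrm{vol}_k(1-\|\mu_k\|^2)=Y_k+S_k$ for $k\ge1$. We bound the four contributions to $\Phi_s(\mathbf L^0)-\Phi_s(\tilde{\mathbf L})$.

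*Signal.* Within a cluster,

$$1-\langle x_a,x_b\rangle=\tfrac12\|y_a-y_b\|^2+\tfrac12(t_a+t_b).\tag{3.6}$$

By Lemma 3.5, applied to each coordinate, the first sum in (3.3) contributes at least

$$\frac\delta4\sum_{k\ge1}\pi_k\Big(\frac{\gamma Y_k}{726}+\frac{S_k}6\Big)\ge4\epsilon\sum_{k\ge1}\pi_k(Y_k+S_k).$$

*Pair penalty.* This contributes $\frac\epsilon{2m}\big(\|\sum_ad_ax_a\|^2-\sum_{k\ge1}\mathrm{vol}_k^2\big)$. All inner products are nonnegative, so

$$\Big\|\sum_ad_ax_a\Big\|^2\ge\sum_{l\ge1}\Big(\mathrm{vol}_l^2\|\mu_l\|^2+\mathrm{vol}_l\sum_{a\not\subseteq\mathcal C_l}d_a\langle x_a,\mu_l\rangle\Big).$$

The contribution is thus at least $\frac\lambda2M-\frac32\epsilon\sum_{k\ge1}\pi_k(Y_k+S_k)$.

*Trace penalty.* This contributes $\lambda Y_0-\lambda\sum_{k\ge1}S_k$.

Since $\lambda\le\epsilon\pi_k$, these three contributions add up to at least $\lambda Q/2$.

*Noise.* For $a\subseteq\mathcal C_k$ and $b\subseteq\mathcal C_l$,

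$$\langle x_a,x_b\rangle=\langle y_a,y_b\rangle+\langle x_a-\tfrac12\mu_k,\mu_l\rangle+\langle\mu_k,x_b-\tfrac12\mu_l\rangle.$$

The second sum in (3.3) therefore equals

$$-\frac12\sum_{a,b}\Xi_{ab}\langle y_a,y_b\rangle+\sum_a\sum_{l\ge1}r_{al}z_{al},\qquad z_{al}=\tfrac12\mathbb 1\{k=l\}-\langle x_a-\tfrac12\mu_k,\mu_l\rangle,$$

where $k$ is the label of $a$. By (3.5), the first term has absolute value at most $\frac\eta2\sum_{k\ge0}Y_k$.

For $l=k$ we have $z_{al}=\frac12(t_a+\|y_a\|^2)$. For $l\ne k$ we have $|z_{al}|\le\langle x_a,\mu_l\rangle+\frac12\langle\mu_k,\mu_l\rangle$, and these bounds, weighted by $d_a$, add up to at most $\frac32M$. By (3.5), the whole noise term has absolute value at most $\frac32\eta Q=\lambda Q/4$.

We conclude that

$$\Phi_s(\mathbf L^0)-\Phi_s(\tilde{\mathbf L})\ge\lambda Q/4.$$

It remains to compare $Q$ with $\tilde e$. For two classes in one cluster, (3.6) bounds the error by $2Q$. For $b\subseteq\mathcal C_l$ with $l\ge1$ and $a\not\subseteq\mathcal C_l$, we have $\langle x_a,x_b\rangle\le\mathrm{vol}_l\langle x_a,\mu_l\rangle\le n^2Q$. For two outlier points, the error is at most $Y_0\le Q$.

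Every block meets every cluster. So each vertex of $P_s$ either has the vector and label of some class, or is an outlier with the zero vector. Hence $\tilde e\le n^2Q$. Finally, $n\ge\Delta\ge C_1/(\gamma\rho\delta)$ gives $\lambda\ge4/n$. This proves (3.4) and Lemma 3.2. ∎

### 3.4 The Final Step

Multiply the inequality of Lemma 3.2 by $n^{-7s}$ and sum over $s$. For $s<T$, the coefficient of $e_s$ is $n^{-7s-3}-n^{-7s-4}\ge0$. Since $P_T=[n]$, the objective (3.1) at $\mathbf L^0$ exceeds its value at any feasible $\mathbf L$ by at least

$$n^{-7T-3}\,\|\mathbf L-\mathbf L^0\|_\infty.$$

As $\mathbf L^0$ is feasible, it is the unique solution.

For rational parameters, the coefficients have polynomial bit length. The feasible set is bounded, contains a ball of constant radius about $\frac14(\mathrm{Id}+\mathbb 1\mathbb 1^T)$, and has a polynomial-time separation oracle. The ellipsoid method [21] finds a feasible point within $n^{-7T-4}$ of the optimal value in polynomial time. Rounding its entries gives $\mathbf L^0$. This proves Theorem 1. ∎

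## 4 Proof of Results for Unlimited Computation

### 4.1 Sufficiency

We use two known results.

- There are absolute constants $C_2,c_2>0$ with the following property [14]. If each vertex of a $\kappa$-connected $n$-vertex graph is kept independently with probability $\pi$, and $\kappa\pi^2\ge C_2\log n$, then the induced graph has connectivity at least $c_2\kappa\pi^2$ with probability at least $1-1/n$.
- For each integer $a\ge1$, a $c$-edge-connected graph on at most $n$ vertices has at most $n^{2a}$ cuts of size at most $ac$ [22].

Put $c=c_2\kappa\rho^2$, and take $C$ large enough that $Ic\ge200\log n$ and $\kappa\rho^2\ge C_2\log n$. Call a family of disjoint vertex sets *admissible* if each set has at least two vertices and induces a $c$-edge-connected subgraph of $G$. Since $K\le\sqrt n$, the true clusters are admissible with probability $1-o(1)$. Condition on such labels.

The estimator maximizes $\Psi_E$ over the cluster matrices of admissible families. As before, the adversary can only help. By (3.3) and Bernstein's inequality, a competitor that disagrees with $\mathbf L^0$ on $j$ edges of $G$ ties or beats it with probability at most $e^{-Ij/10}$.

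We describe each competitor by disjoint *parts*. Split each of its sets that is not a true cluster into its nonempty intersections with the true clusters and its individual outliers. Also take as a part each true cluster that the competitor leaves wholly unclustered. Tag each part with a number in $\{0,\dots,n\}$ naming the competitor's set that contains it, with $0$ for none. The tagged parts determine the competitor, and a wrong competitor has at least one part.

For a nonempty subset $S$ of a true cluster, let $b(S)$ be the larger of $c$ and the number of edges from $S$ to the rest of that cluster. For a single outlier, let $b(S)=c$.

Each part $S$ meets at least $b(S)$ disagreeing edges. Indeed, all edges from $S$ to the rest of its true cluster disagree, and so do all edges to the rest of its set in the competitor. One of these two cuts has size at least $c$, unless $S$ is a wholly unclustered true cluster. In that case its own edges, at least $c$ in number, all disagree.

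Hence $j\ge\frac12\sum_Sb(S)$. The failure probability is at most $\sum_{s\ge1}\omega^s$, where

$$\omega=(n+1)\sum_Se^{-Ib(S)/20}\le(n+1)\sum_{a\ge1}4n^{2a+3}e^{-Iac/20}=o(1).$$

Here $S$ ranges over all possible parts, and the cut bound counts those with $ac\le b(S)<(a+1)c$. ∎

### 4.2 Necessity

Arrange $N=\lfloor n^\theta\rfloor$ cliques of nearly equal size in a row. Join consecutive cliques by $\kappa$ edges, with all joining edges vertex-disjoint. For large $n$ this is possible, and the pattern is $\kappa$-connected.

Draw independent uniform preliminary labels and independent fair bits $s_i$. Obtain the true labels by exchanging labels $1$ and $2$ in clique $i$ when $s_i=1$. Reveal the preliminary labels to the estimator. With probability $1-o(1)$ every clique contains preliminary label $1$, and then $\mathbf L^0$ determines all the bits $s_i\oplus s_{i+1}$.

These bits are independent and uniform. The $i$th affects only the $m_i$ edges between cliques $i$ and $i+1$ whose ends both have preliminary labels in $\{1,2\}$. The $m_i$ are independent with mean $4\kappa/K^2$.

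Each affected edge contributes Kullback–Leibler divergence at most $J$. By the Bretagnolle–Huber inequality, the best guess of the $i$th bit errs with probability at least $\frac14e^{-Jm_i}$. By independence and Jensen's inequality, all bits are guessed correctly with probability at most

$$\Big(1-\tfrac14e^{-4J\kappa/K^2}\Big)^{N-1}\le\Big(1-\tfrac14n^{-4\theta/5}\Big)^{N-1}=o(1).$$

This completes the proof of Theorem 2. ∎

## 5 Proof of Results for Low-Degree Algorithms

Let $N=\min\{K,\lfloor\sqrt{n/(2h)}\rfloor\}$, which is at least $2$. Divide the vertices into $N$ cliques whose sizes differ by at most one. Each has at least $2Nh$ vertices. Join every two cliques by $h$ edges, called *links*, with all links vertex-disjoint.

Deleting fewer than $(N-1)h$ vertices empties no clique and destroys fewer than $(N-1)h$ links, so it leaves the pattern connected. The connectivity is thus at least $(N-1)h\ge\frac16\min\{Kh,\sqrt{nh}\}$.

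Fix $u,v$ in different cliques and on no link. At least one eighth of all pairs are of this kind. Put $x=\mathbf L^0_{uv}$.

Generate the labels by drawing independent uniform preliminary labels and applying an independent uniform permutation $\phi_i$ of $[K]$ in clique $i$. Let $Z$ consist of the preliminary labels and all observations inside cliques. Then $Z$ is independent of the permutations. We allow the coefficients of $f$ to depend arbitrarily on $Z$, and restrict only its degree in the links.

Call $(i,a)\in[N]\times[K]$ a *site*, with *color* $\phi_i(a)$. Given $Z$, each link $e$ joins two known sites, and $B_e:=\mathbf L^0_e$ indicates that their colors agree. The same is true of $uv$ and $x$. For a set $\beta$ of links, let $c_\beta$ be the joint cumulant of $x$ and $(B_e)_{e\in\beta}$ given $Z$.

Theorem 3 rests on two lemmas. The first is the bound of [16], whose proof we include.

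**Lemma 5.1.** $\ \mathbb E[(f-x)^2\mid Z]\ge\frac1K-\sum_{|\beta|\le D}J^{|\beta|}c_\beta^2$.

**Lemma 5.2.** *Let $\Gamma$ be a loopless multigraph with $M$ edges spanning $\nu$ sites, where $K\ge16M^3$. The joint cumulant of the $M$ indicators that its edges are monochromatic has absolute value at most $(2M)^{7M}K^{1-\nu}$.*

### 5.1 Proof of Lemma 5.1

All expectations are conditional on $Z$. Write $\mathbf A_e=\mathbb 1\{U_e\le q\}+B_e\mathbb 1\{q<U_e\le p\}$ with independent uniform $U_e\in[0,1]$, and set

$$\psi_e=\frac{\mathbb 1\{U_e\le q\}}q-\frac{\mathbb 1\{U_e>p\}}{1-p},\qquad W=\sum_{|\beta|\le D}\delta^{|\beta|}c_\beta\,\psi^\beta.$$

A set used as an exponent denotes a product over that set. Given the permutations, $\psi_e$ has mean $0$, the product $\psi_e(\mathbf A_e-q)$ has mean $1$, and $\mathbf A_e-q$ has mean $\delta B_e$. For $|\alpha|\le D$, the moment-cumulant formula gives

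$$\mathbb E[W(\mathbf A-q)^\alpha]=\delta^{|\alpha|}\sum_{\beta\subseteq\alpha}c_\beta\,\mathbb EB^{\alpha\setminus\beta}=\delta^{|\alpha|}\mathbb E[xB^\alpha]=\mathbb E[x(\mathbf A-q)^\alpha].$$

So $\mathbb E[Wf]=\mathbb E[xf]$, which gives $\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb EW^2$. Finally, $\mathbb Ex^2=1/K$, the products $\psi^\beta$ are orthogonal, and $\delta^2\mathbb E\psi_e^2\le J$. ∎

### 5.2 Proof of Lemma 5.2

Number the sites $1,\dots,\nu$, and color them in order as follows. Site $j$ copies the color of an earlier site $i$ with weight $z_{ij}$, and takes a fresh uniform color with weight $1-\sum_{i<j}z_{ij}$. For small $z\ge0$ this is a probability model. Its moments and cumulants are polynomials in $z$.

Let $t_j$ count the earlier sites in the clique of $j$. Take $z_{ij}=-1/(K-t_j)$ for those sites and $z_{ij}=0$ otherwise. Each color already used in the clique then gets total weight $0$, and each other color gets weight $1/(K-t_j)$. This choice reproduces the true law, and it has $|z_{ij}|\le2/K$.

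A set $F$ of copying decisions is a forest. Let $\operatorname{rk}$ denote $\nu$ minus the number of components of an edge set. Given $F$, all edges in a set $Q\subseteq\Gamma$ are monochromatic with probability

$$P_F(Q)=K^{|F|-\operatorname{rk}(Q\cup F)},$$

which is nondecreasing in $F$. In the moment associated with $Q$, the monomials are $z^F$ for such forests, with coefficients $\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}P_{F'}(Q)$. At the true $z$, the term indexed by $F$ therefore has absolute value at most $4^{|F|}K^{-\operatorname{rk}(Q\cup F)}$.

The cumulant is a sum over partitions $\mathcal Q$ of the edges of $\Gamma$. Each summand is $(-1)^{|\mathcal Q|-1}(|\mathcal Q|-1)!$ times the product of the moments of the parts $Q\in\mathcal Q$. These coefficients have absolute sum at most $M^M$. Expand each moment over forests $F_Q$.

Consider a monomial whose support, together with $\Gamma$, leaves the sites disconnected. Set all variables outside that support to zero. For small nonnegative values of the others, the indicators split into two independent nonempty families, so the cumulant vanishes. The restricted polynomial is thus identically zero, and the monomial has coefficient zero.

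We may therefore keep only the terms for which $\Gamma\cup\bigcup_QF_Q$ is connected. With $t=\sum_Q|F_Q|$, these satisfy

$$\sum_Q\operatorname{rk}(Q\cup F_Q)\ge\max\{\nu-1,t\}.$$

Since $\nu\le2M$, each partition admits at most $(2M^3)^t$ choices of forests of total size $t$. The cumulant has absolute value at most

$$M^M\sum_{t\ge0}(8M^3)^tK^{-\max\{\nu-1,t\}}\le3M^M(8M^3/K)^{\nu-1}\le(2M)^{7M}K^{1-\nu}.\qquad∎$$

### 5.3 The Final Step

We average Lemma 5.1 over $Z$. The empty set contributes $K^{-2}$. Fix $1\le m\le D$, put $M=m+1$, and condition on the sites of $u$ and $v$.

The links are vertex-disjoint, so each lands independently and uniformly on one of the $K^2$ site pairs between its two cliques. For a given sequence of $m$ site pairs, the expected number of sequences of distinct links landing on it is at most $(h/K^2)^m$.

At most $(NK)^{\nu-2}\nu^{2m}\le K^{2\nu-4}(2M)^{2m}$ sequences span exactly $\nu$ sites together with the sites of $u$ and $v$. By Lemma 5.2,

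$$\mathbb E\sum_{|\beta|=m}J^mc_\beta^2\le\Big(\frac{hJ}{K^2}\Big)^m\sum_{\nu=2}^{2M}K^{2\nu-4}(2M)^{2m+14M}K^{2-2\nu}\le\frac1{K^2}\Big(\frac{hJ(2D+2)^{32}}{K^2}\Big)^m\le\frac{2^{-m}}{K^2}.$$

The sum over $0\le m\le D$ is at most $2/K^2$. This proves Theorem 3. ∎
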